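# Learning Studies Without Repeated Items: Nondegenerate No-Forgetting Hidden Markov Models Are Generically Identifiable Within Eleven Occasions of the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) for learning data often combine absorbing states with items that change over time. Liu and Culpepper (2025) identified such models by repeating a test with at least as many response patterns as hidden states. They left open the case of a reducible chain with one item per occasion. We study that design with no repeated item.

Suppose there are $r$ hidden states, one $q$-category item per occasion with an unrestricted emission matrix, and an analytic model with $d$ parameters for the initial distribution and the constant transition matrix. Let $T_0$ be the least $T\ge1$ with $q^T-1\ge d+rT(q-1)$. Fewer than $T_0$ occasions never suffice. We prove that $T_0+11$ occasions give generic identifiability for every no-forgetting model that contains a chain with a positive initial distribution and a nonsingular transition matrix. For other no-forgetting models, no number of occasions suffices. The bound $T_0+11$ also holds for every transition graph in which all states have self-loops, and there 11 cannot be replaced by a number below 3.

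With $K$ attributes and binary items, the shortest study has $(\log_2 3)K+O(1)$ occasions for general learning without forgetting, and $K+\log_2K+O(1)$ when attributes are learned one at a time. The usual argument from Kruskal's theorem needs at least $2K+1$.

**Keywords:** absorbing states; cognitive diagnosis; generic identifiability; heterogeneous hidden Markov models; prefix codes

## 1. Introduction

A tutoring system typically poses one question, records whether the answer is correct, and moves on to a different question. The student may learn between any two questions and is unlikely to forget during the session. An HMM describes such data through an initial distribution $\boldsymbol\pi$ on $r$ hidden states, a transition matrix $\mathbf A$, and a $q\times r$ emission matrix $\mathbf P_t$ for each occasion $t$. Three features make identification difficult. The emission matrices are unrelated, the chain is reducible, and $q$ is much smaller than $r$. In cognitive diagnosis with $K$ attributes, $q=2$ and $r=2^K$.

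Liu and Culpepper (2025) developed identifiability theory for HMMs with time-varying emissions. Each of their theorems requires an emission matrix with at least $r$ rows to be shared by two adjacent occasions. For chains with absorbing states, they also require two conditionally independent responses at the first occasion. Their design flowchart and their discussion leave one case open, namely a reducible chain observed through a single changing item.

Other research addresses parts of this problem. For homogeneous HMMs, Allman et al. (2009) handled $q<r$ by applying the theorem of Kruskal (1977) to past, present, and future responses. Huang et al. (2016) showed that logarithmically many occasions generically suffice. Sharan et al. (2017) obtained the bound $2\lceil\log_q r\rceil+1$, together with results for certain sparse ergodic chains. Hu and Shum (2012) treated nonstationary models under injectivity assumptions that force $q\ge r$ in the present setting. Ma et al. (2026) allowed different items at two occasions, each containing a complete diagnostic test. For latent class models, which correspond to $\mathbf A=\mathbf I$, generic identifiability is known to hold close to the parameter count (Bocci et al., 2014).

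Two limitations remain. First, no-forgetting chains form a null set, so a theorem about generic transition matrices says nothing about them. Second, the past–present–future argument needs about $r$ response patterns on each side of the present, and hence about $2\log_q r$ occasions. That length suits an unrestricted transition matrix, which has about $r^2$ parameters. Learning models can have far fewer.

This article shows that counting parameters gives the right study length, up to an absolute additive constant, for every nondegenerate no-forgetting model and every transition graph with self-loops. The constant does not depend on $q$, $r$, or the form of the model. The results answer the open case for these models in the generic sense. They apply even when every matricization of the response table has rank far below $r$.

The proof has three parts. A diagonal change of coordinates moves a no-forgetting chain toward the identity matrix. Near the identity, transition parameters act through paths that change state once, and we separate these paths with a prefix code. States with many free transition parameters receive short codewords, so Kraft's inequality becomes the parameter count. Finally, one more item turns local identifiability into global identifiability.

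Several ingredients come from earlier work. The use of error-correcting codes for the emission parameters follows Catalisano et al. (2002). Deriving uniqueness from a dimension statement is an established strategy for secant varieties (Casarotti & Mella, 2023). Our final step includes the standard simultaneous diagonalization argument (e.g., Bonhomme et al., 2016).

Section 2 states the general theorem, and Section 3 applies it to learning models and transition graphs. Section 4 describes consequences for assessment design, and Section 5 discusses limitations. The Appendix contains the proofs.

## 2. Heterogeneous HMMs without repeated items

### 2.1. Overview

Fix $q,r\ge2$ and write $[r]=\{1,\dots,r\}$. The hidden chain $Z_1,\dots,Z_T\in[r]$ has initial distribution $\boldsymbol\pi$ and a time-constant, row-stochastic transition matrix $\mathbf A$. Given the chain, the responses $Y_t\in\{0,\dots,q-1\}$ are independent, and the distribution of $Y_t$ is column $Z_t$ of $\mathbf P_t$. The $\mathbf P_t$ are unknown column-stochastic matrices with no constraints linking them.

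**Definition 1 (Transition model).** A transition model $\mathcal M$ of dimension $d$ is a map $\lambda\mapsto(\boldsymbol\pi(\lambda),\mathbf A(\lambda))$ that assigns a chain to each point of a convex set $\Lambda\subseteq\mathbb R^d$ with nonempty interior. The map must be real analytic on a connected open set $U\supseteq\Lambda$, and its derivative must have rank $d$ somewhere. A single known chain has $d=0$.

This definition includes zero restrictions, equality restrictions, and nonredundant logistic or probit specifications. Throughout, "almost every" refers to Lebesgue measure on $\lambda$ and the free entries of the $\mathbf P_t$.

**Definition 2 (Parameter count).** For a model of dimension $d$, let

$$T_0=\min\{T\ge1:\ q^T-1\ge d+rT(q-1)\}.\tag{1}$$

Since $r\ge2$, we always have $T_0\ge2$.

### 2.2. Identifiability

A *relabeling* of $(\boldsymbol\pi,\mathbf A,\{\mathbf P_t\})$ is $(\mathbf H^\top\boldsymbol\pi,\mathbf H^\top\mathbf A\mathbf H,\{\mathbf P_t\mathbf H\})$ for a permutation matrix $\mathbf H$.

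**Definition 3 (Generic identifiability).** The model is generically identifiable from $T$ occasions if, for almost every parameter, every parameter of the model with the same distribution of $(Y_1,\dots,Y_T)$ is a relabeling of it. Let $T^*$ be the least such $T$, with $T^*=\infty$ if there is none.

Without repeated items, a second ambiguity can occur.

**Example 1 (Label drift).** Let $\mathbf R$ be a permutation matrix that commutes with $\mathbf A$, and rename the states at occasion $t$ by $\mathbf R^{t-1}$. The transition matrix becomes $\mathbf R^{1-t}\mathbf A\mathbf R^{t}=\mathbf A\mathbf R$, which is again constant in time. Therefore

$$(\boldsymbol\pi,\ \mathbf A\mathbf R,\ \{\mathbf P_t\mathbf R^{t-1}\})\tag{2}$$

gives the same response distribution for every $T$. We call (2) a *drift* of the original parameter. The choice $\mathbf R=\mathbf I$ is allowed.

**Assumption 1.** The closure of $\{(\boldsymbol\pi(\lambda),\mathbf A(\lambda)):\lambda\in\Lambda\}$ contains a pair $(\boldsymbol\pi^0,\mathbf A^0)$ such that

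(a) every entry of $\boldsymbol\pi^0$ is positive;

(b) $\mathbf A^0$ is nonsingular and upper triangular.

**Remark 1.** The assumption concerns one limiting member of the model, and $\mathbf A^0=\mathbf I$ qualifies. The true chain may have cycles, and it may be reducible or irreducible.

**Theorem 1 (Study length for a general transition model).** *Let $\mathcal M$ have dimension $d$ and satisfy Assumption 1.*

*(a) If $T<T_0$, almost every parameter shares its response distribution with infinitely many parameters of the model.*

*(b) Let $T\ge T_0+11$. Fix any countable collection of rival transition models on $[r]$, each of dimension at most $d$, which may include $\mathcal M$. For almost every parameter of $\mathcal M$, every rival parameter with the same response distribution is a relabeling of a drift of it.*

*(c) Either $T^*=\infty$ or $T_0\le T^*\le T_0+11$.*

The proof is in Appendix A.

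## 3. Learning models and transition graphs

This section treats two classes of models in which drift can be ruled out.

### 3.1. Models without forgetting

A transition model has *no forgetting* if the states can be ordered so that $\mathbf A(\lambda)$ is upper triangular for all $\lambda\in\Lambda$. Any model for attribute profiles in which mastered attributes stay mastered has this property.

**Theorem 2 (Generic identifiability without forgetting).** *A no-forgetting model has $T^*<\infty$ if and only if some member has $\boldsymbol\pi>\mathbf 0$ and $\det\mathbf A\ne0$. In that case it is generically identifiable for every $T\ge T_0+11$, and*

$$T_0\le T^*\le T_0+11.$$

The proof is in Appendix B.

**Remark 2.** The two conditions on the chain are conditions (1) and (2) in Theorem 3 of Liu and Culpepper (2025). For generic identifiability of no-forgetting models, their remaining requirements can be replaced by a study length within eleven occasions of the best possible.

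**Remark 3 (Initially empty states).** Suppose instead that some member of a no-forgetting model has $\det\mathbf A\neq0$ and $\boldsymbol\pi^\top\mathbf A^k>\mathbf 0$. This allows all students to begin as novices. The map $\lambda\mapsto((\mathbf A^k)^\top\boldsymbol\pi,\mathbf A)$ is a transition model of the same dimension, and Theorem 2 applies to it. Hence $k+T_0+11$ occasions generically identify $\mathbf A$, $\boldsymbol\pi$, and every $\mathbf P_t$ with $t>k$.

### 3.2. Arbitrary transition graphs

Let $E$ be a set of ordered pairs of distinct states. In the *graph model* $\mathcal M_E$, the distribution $\boldsymbol\pi$ and the entries $A_{ij}$ with $(i,j)\in E$ are free. The other off-diagonal entries are zero, and the diagonal completes each row. Thus every state has a self-loop and $d=r-1+|E|$.

**Corollary 1 (Generic identifiability for graph models).** *Every graph model satisfies $T_0\le T^*\le T_0+11$. For $T\ge T_0+11$, almost every parameter of $\mathcal M_E$ is identified up to relabeling among all $r$-state heterogeneous HMMs whose constant transition matrix has at most $|E|$ nonzero off-diagonal entries. In particular, the graph is identified within this class.*

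*If $E$ is strongly connected, the bounds on $T^*$ also hold for the stationary model, in which the entries of $\mathbf A$ on $E$ and on the diagonal are positive, $\boldsymbol\pi$ is the stationary distribution, and $d=|E|$.*

The proof is in Appendix C. The next result shows that an additive constant is needed.

**Proposition 1 (The count can be three occasions short).** *If $E$ contains all pairs and $q\ge3r$, then $\mathcal M_E$ has $T_0=2$ and $T^*\ge5$.*

The proof is in Appendix D.

## 4. Practical considerations for assessment design

For binary items, put $N=d+r\log_2r$. Then

$$\log_2N<T_0<\log_2N+4.\tag{3}$$

For the lower bound, $2^{T_0}>d+rT_0$ gives $T_0>\log_2r$ and then $2^{T_0}>N$. For the upper bound, $T=\lceil\log_2N\rceil+3$ satisfies

$$d+rT<N+r\log_2(N/r)+4r\le6N\le2^T-1.$$

Table 1 follows from (3), Theorem 2, and Corollary 1.

**Table 1.** Shortest generically identifying study with $K$ attributes, a free initial distribution, and one new binary item per occasion. Except in the last row, $r=2^K$.

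| Transitions allowed in one step | $d$ | $T^*$ |
|---|---|---|
| Any transition | $4^K-1$ | $2K+O(1)$ |
| Any attributes gained, none lost | $3^K-1$ | $(\log_23)K+O(1)$ |
| At most $s$ gained, none lost ($s\ge1$ fixed) | $\Theta(K^s2^K)$ | $K+s\log_2K+O(1)$ |
| At most one gained or lost | $(K+1)2^K-1$ | $K+\log_2K+O(1)$ |
| Independent gains at attribute-specific rates | $2^K+K-1$ | $K+\log_2K+O(1)$ |
| At most one step up a linear hierarchy ($r=K+1$) | $2K$ | $\log_2K+\log_2\log_2K+O(1)$ |

For comparison, consider Kruskal's condition for the past, present, and future at occasion $t$. With binary items it requires

$$\min(2^{t-1},r)+2+\min(2^{T-t},r)\ge2r+2,$$

so $T\ge2K+1$ when $r=2^K$. Rows 2–5 of Table 1 lie below this length for large $K$. In rows 3–5, about half as many occasions suffice.

Rows 2 and 5 permit exactly the same transitions but have different leading constants. The required length is governed by the number of free parameters, even when the transition graph is much larger.

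## 5. Discussion

For nondegenerate no-forgetting models and for graph models, generic identifiability needs no repeated item, no item with $r$ categories, and no stationarity. The study length $T_0+11$ can be reduced by at most eleven occasions.

The results have several limits. They concern generic parameters with $r$ known, and they give no sample-size guarantee. The best universal constant for graph models lies between 3 and 11, and we have not determined it. Because of this constant, the improvement over $2K+1$ occasions is guaranteed only for large $K$.

The emission matrices are unrestricted, which corresponds to saturated diagnostic items. Sparse item structures form null sets and need a separate analysis. It also remains open whether Theorem 1 holds with some absolute constant when triangularity is removed from Assumption 1.

## Appendix

## A. Proof of Theorem 1

Sections A.1–A.5 prove that the Jacobian has full column rank with $T_0+10$ occasions. Section A.6 uses one more occasion to prove part (b), and Section A.7 proves parts (a) and (c).

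### A.1. Notation

For $1\le k\le q-1$, let $\mathbf x_t(k)\in\mathbb R^r$ have entries $x_{t,i}(k)=P(Y_t=k\mid Z_t=i)$. Set $\mathbf x_t(0)=\mathbf 1$, so that the symbol 0 now means that the item is summed out. Put $\mathbf D_t(k)=\operatorname{diag}\mathbf x_t(k)$ and

$$\Phi_T(y)=\boldsymbol\pi^\top\mathbf D_1(y_1)\mathbf A\mathbf D_2(y_2)\cdots\mathbf A\mathbf D_T(y_T)\mathbf 1.\tag{A1}$$

The vector $\Phi_T$ is an invertible linear transform of the response distribution, and $\Phi_T(0,\dots,0)=1$. Write $x$ for the collection of free emission parameters. A dot denotes a directional derivative.

We use two elementary facts.

**(F1)** Let a matrix depend analytically on a point of a connected open set. If it has full column rank at one point, it does so almost everywhere, because a nonzero analytic minor has a null zero set. In particular, we may test rank at real values of $x$ that are not probabilities.

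**(F2)** Every sequence of subspaces of a fixed dimension in a finite-dimensional space has a convergent subsequence. If subspaces $L_k\to L$, linear maps $J_k\to J$, and $J$ is injective on $L$, then $J_k$ is injective on $L_k$ for large $k$. Otherwise, unit vectors in $L_k\cap\ker J_k$ would accumulate at a unit vector in $L\cap\ker J$.

Set $m=T_0+4$ and $n=m+6=T_0+10$. We have

$$d+2r\le q^{m-4}\qquad\text{and}\qquad r(2q-1)(q-1)m\le q^m.\tag{A2}$$

The first inequality follows from (1) and $T_0\ge2$. The second follows from $q^{T_0}>rT_0(q-1)$, $m\le3T_0$, and $3(2q-1)\le q^4$.

For $y\in\{0,\dots,q-1\}^m$ and $0\le s\le m$, define

$$u_i(y)=\prod_{t=1}^m x_{t,i}(y_t),\qquad u^s_{ij}(y)=\prod_{t=1}^{s}x_{t,i}(y_t)\prod_{t=s+1}^m x_{t,j}(y_t).$$

These correspond to a path that stays in state $i$ and a path that moves from $i$ to $j$ after item $s$.

### A.2. Paths that do not move

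Say that state $i$ is *assigned the word* $w$ if $x_{t,i}(k)=\mathbb 1(k=w_t)$ for all $t$ and all $k\ge1$. Then $u_i=\bigotimes_t\mathbf e(w_t)$, where

$$\mathbf e(a)=(1,\mathbb 1(a=1),\dots,\mathbb 1(a=q-1))^\top.$$

The vectors $\mathbf e(0),\dots,\mathbf e(q-1)$ form a basis of $\mathbb R^q$. Their tensor products therefore form a basis indexed by words.

**Lemma 1.** *For almost every $x$, the vectors $u_i$ and $\partial u_i/\partial x_{t,i}(k)$, over all $i\in[r]$, $t\in[m]$, and $k\in[q-1]$, are linearly independent.*

*Proof.* Classify the words of length $m$ by the two residues

$$\sum_t w_t\pmod{2q-1},\qquad \sum_t t\,w_t\pmod{(q-1)m}.$$

By (A2), some class has at least $r$ words. Two words in one class cannot differ in exactly one position, by the first residue. Suppose they differ in exactly two positions $t$ and $t'$. The first residue forces the differences to be $\delta$ and $-\delta$. Then $0<|(t-t')\delta|<(q-1)m$, which contradicts the second residue. The Hamming balls of radius one around the words of a class are thus disjoint.

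Assign $r$ words of this class to the states. Differentiating $u_i$ in $x_{t,i}(k)$ replaces its $t$th factor by $\mathbf e(k)-\mathbf e(0)$. Hence the $1+m(q-1)$ vectors belonging to state $i$ span the same space as the $1+m(q-1)$ basis tensors in its ball. The balls are disjoint, so all the vectors are independent. Apply (F1). ∎

**Lemma 2.** *Let $L\subseteq\mathbb R^r$ be a subspace with $\dim L\le q^\mu$. For almost every choice of parameters for items $0,1,\dots,\mu$, the map*

$$\mathbf v\mapsto\Big(\sum_jv_j\,x_{0,j}(1)\prod_{t=1}^\mu x_{t,j}(z_t)\Big)_{z\in\{0,\dots,q-1\}^\mu}$$

*is injective on $L$.*

*Proof.* Choose a set $J$ of $\dim L$ coordinates onto which $L$ projects injectively. Set $x_{0,j}(1)=\mathbb 1(j\in J)$, and assign distinct words of length $\mu$ to the states in $J$. The map is then injective on $L$. Apply (F1). ∎

### A.3. Paths that move once

For a sequence $C=(\mathbf C_0,\dots,\mathbf C_m)$ of $r\times r$ matrices with zero diagonals, put

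$$V(C)=\sum_{s=0}^m\sum_{i\ne j}C_{s,ij}\,u^s_{ij}.$$

A linear space of such sequences has the *two-point property* if, in each of its members, an entry that vanishes at two consecutive values of $s$ vanishes for all $s$.

**Lemma 3 (Prefix-code lemma).** *Let $\mathcal C$ be a linear space of sequences of strictly upper triangular matrices. Suppose it has the two-point property and $\dim\mathcal C+r\le q^{m-4}$. Then, for almost every $x$, the map*

$$\Psi(\mathbf w,C)=\sum_iw_iu_i+V(C)$$

*is injective on $\mathbb R^r\oplus\mathcal C$. The same holds for strictly lower triangular matrices.*

*Proof.* The lower triangular case follows by reversing the order of the states, so we treat the upper triangular case.

*Step 1: The code.* Let $\mathcal C_i$ consist of the members of $\mathcal C$ in which rows $1,\dots,i-1$ of every matrix vanish. Put $d_i=\dim\mathcal C_i-\dim\mathcal C_{i+1}$, and let $\mu_i\ge0$ be the least integer with $q^{\mu_i}\ge d_i$. Then $q^{\mu_i}\le q(d_i+1)$, so

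$$\sum_{i=1}^rq^{-(m-3-\mu_i)}\le q^{4-m}(\dim\mathcal C+r)\le1.$$

The lengths $m-3-\mu_i$ are positive because $r\ge2$. Kraft's theorem states that positive integers $l_i$ with $\sum_iq^{-l_i}\le1$ are the lengths of $q$-ary words none of which is a prefix of another (Cover & Thomas, 2006, Theorem 5.2.1).

Take such words and append the symbol 1 to each. This gives words $c_i$ of length $\ell_i=m-2-\mu_i$. Let $\mathcal Y_i$ be the set of words of length $m$ that begin with $c_i$. These sets are disjoint.

*Step 2: The induction.* Let

$$\mathcal K_i=\{(\mathbf w,C):\ w_1=\dots=w_{i-1}=0,\ C\in\mathcal C_i\}.$$

By triangularity, the restriction of $\Psi$ to $\mathcal K_i$ involves only the emission parameters of states $i,\dots,r$. We prove by downward induction that, for almost every $x$, this restriction is injective even when only the coordinates in $\mathcal Y_i\cup\dots\cup\mathcal Y_r$ are kept. The claim is trivial for $\mathcal K_{r+1}=0$, and the case $i=1$ proves the lemma.

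Assume the claim for $i+1$ and write $\ell=\ell_i$. As $C$ ranges over $\mathcal C_i$, row $i$ of $\mathbf C_\ell$ ranges over a subspace $L'$, and row $i$ of $\mathbf C_\ell+\mathbf C_{\ell+1}$ ranges over a subspace $L''$. Both have dimension at most $d_i\le q^{\mu_i}$ and are supported on states $j>i$.

Fix the parameters of the states $j>i$ so that three conditions hold:

- the claim for $i+1$;
- the conclusion of Lemma 2 for $L'$ with items $\ell+1,\dots,m$;
- the conclusion of Lemma 2 for $L''$ with items $\ell+2,\dots,m$.

Almost every choice satisfies all three, since $m-\ell-2=\mu_i$.

*Step 3: A limit for state $i$.* For $k\ge1$, set $x_{t,i}(k)=h$ if $t\le\ell$ and $k$ is the $t$th symbol of $c_i$. Set $x_{t,i}(k)=0$ otherwise. Let $\nu\ge1$ be the number of nonzero symbols in $c_i$, and let $h\to\infty$.

Then $h^{-\nu}u_i$ tends to the indicator of the word $c_i0\cdots0$. Fix $j>i$. Because $c_i$ ends in 1, we have $h^{-\nu}u^s_{ij}\to0$ for $s<\ell$. For $s\ge\ell$,

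$$h^{-\nu}u^s_{ij}(y)\to\mathbb 1\big(y_1\cdots y_s=c_i0\cdots0\big)\prod_{t>s}x_{t,j}(y_t).\tag{A3}$$

Terms for paths starting in a later state do not depend on $h$. Thus $h^{-\nu}\Psi$ converges on $\mathcal K_i$ to a map $\Psi_\infty$ whose values are supported on $\mathcal Y_i$.

Suppose $(\mathbf w,C)\in\mathcal K_i$ and $\Psi_\infty(\mathbf w,C)=0$. On words beginning with $c_i1$, only $s=\ell$ contributes, so

$$\sum_{j>i}C_{\ell,ij}\,x_{\ell+1,j}(1)\prod_{t>\ell+1}x_{t,j}(y_t)=0.$$

On words beginning with $c_i01$, only $s=\ell$ and $s=\ell+1$ contribute, so

$$\sum_{j>i}(C_{\ell,ij}+C_{\ell+1,ij})\,x_{\ell+2,j}(1)\prod_{t>\ell+2}x_{t,j}(y_t)=0.$$

By the choice in Step 2, row $i$ vanishes in both $\mathbf C_\ell$ and $\mathbf C_{\ell+1}$. By the two-point property, it vanishes in every $\mathbf C_s$. The coordinate $c_i0\cdots0$ then gives $w_i=0$. Hence $\ker\Psi_\infty=\mathcal K_{i+1}$.

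*Step 4: Completing the induction.* Write $\mathcal K_i=\mathcal N\oplus\mathcal K_{i+1}$. Consider the map

$$(a,b)\mapsto h^{-\nu}\Psi(a)+\Psi(b),\qquad a\in\mathcal N,\ b\in\mathcal K_{i+1},$$

on the coordinates $\mathcal Y_i\cup\dots\cup\mathcal Y_r$. Its limit is $\Psi_\infty(a)+\Psi(b)$. If this limit vanishes, the coordinates in $\mathcal Y_{i+1}\cup\dots\cup\mathcal Y_r$ give $b=0$, and Step 3 then gives $a=0$.

The map is therefore injective for large $h$. Rescaling $\mathcal N$ does not affect injectivity, so the claim holds at one value of $x$. Apply (F1). ∎

### A.4. Reduction of a triangular chain to the identity

For vectors $\mathbf f_a,\mathbf g_b\in\mathbb R^r$ with $a,b\in\{0,1,2\}$, and $r\times r$ matrices $\mathbf B_0,\dots,\mathbf B_m$, define

$$F_{ab}(y)=\mathbf f_a^\top\mathbf W(y)\mathbf g_b,\qquad \mathbf W(y)=\mathbf B_0\mathbf D_1(y_1)\mathbf B_1\cdots\mathbf D_m(y_m)\mathbf B_m.$$

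For invertible diagonal matrices $\mathbf S_0,\dots,\mathbf S_{m+1}$, the map $F$ is unchanged by

$$\mathbf f_a\mapsto\mathbf S_0^{-1}\mathbf f_a,\qquad\mathbf B_s\mapsto\mathbf S_s\mathbf B_s\mathbf S_{s+1}^{-1},\qquad\mathbf g_b\mapsto\mathbf S_{m+1}\mathbf g_b.\tag{A4}$$

This is the gauge freedom familiar from matrix product states. Differentiating it shows that, for any diagonal matrices $\boldsymbol\Gamma_s$, the derivative of $F$ vanishes in the direction

$$\dot{\mathbf f}_a=-\boldsymbol\Gamma_0\mathbf f_a,\quad\dot{\mathbf B}_s=\boldsymbol\Gamma_s\mathbf B_s-\mathbf B_s\boldsymbol\Gamma_{s+1},\quad\dot{\mathbf g}_b=\boldsymbol\Gamma_{m+1}\mathbf g_b,\quad\dot x=0.\tag{A5}$$

Let $\mathbf A$ be upper triangular with diagonal entries $\alpha_i>0$, and let $\mathcal A$ be any linear space of $r\times r$ matrices of dimension at most $d$. For $\dot{\mathbf A}\in\mathcal A$ and any diagonal $\boldsymbol\Gamma_0$, put

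$$\boldsymbol\Gamma_s=\boldsymbol\Gamma_0-s\operatorname{diag}(\dot A_{ii}/\alpha_i),\qquad\dot{\mathbf B}_s=\dot{\mathbf A}-\boldsymbol\Gamma_s\mathbf A+\mathbf A\boldsymbol\Gamma_{s+1}.\tag{A6}$$

Let $\mathcal B$ be the linear space of the resulting sequences $\dot B=(\dot{\mathbf B}_0,\dots,\dot{\mathbf B}_m)$. Its dimension is at most $d+r$. Each $\dot{\mathbf B}_s$ has zero diagonal, and each of its entries is an affine function of $s$.

**Lemma 4.** *With every $\mathbf B_s=\mathbf A$, there exist $\mathbf f_a$, $\mathbf g_b$, and $x$ such that:*

*(i) $\mathbf f_0$ has no zero entry;*

*(ii) the vectors $\mathbf f_0^\top\mathbf W(y)$ span $\mathbb R^r$ as $y$ varies, and so do the vectors $\mathbf W(y)\mathbf g_0$;*

*(iii) the derivative of $F$ is injective on the space of directions with $\dot{\mathbf f}_0=\mathbf 0$ and $\dot B\in\mathcal B$, the other components being free.*

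*Proof. Step 1: Passing to the identity.* Apply (A4) with $\mathbf S_s=\operatorname{diag}(\alpha_i^s\varepsilon^{-i})$. The transformed matrix $\mathbf B_s$ has entries

$$A_{ij}\,\alpha_j^{-1}(\alpha_i/\alpha_j)^s\varepsilon^{j-i},$$

so it tends to $\mathbf I$ as $\varepsilon\to0$.

Let $\mathcal E$ be the linear space of sequences with zero diagonals whose $(i,j)$ entry has the form $(\beta_{ij}+\beta'_{ij}s)(\alpha_i/\alpha_j)^s$. This space has the two-point property. The transformation carries $\mathcal B$ to a subspace $\mathcal B_\varepsilon\subseteq\mathcal E$ of the same dimension. Along a sequence $\varepsilon\to0$, these subspaces converge to some $\mathcal B_0\subseteq\mathcal E$.

It suffices to prove (i)–(iii) with every $\mathbf B_s=\mathbf I$ and with $\mathcal B_0$ in place of $\mathcal B$. By (F2), the three properties then hold for a small $\varepsilon$ in the sequence, and the inverse of (A4) carries them back to $\mathbf A$.

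*Step 2: Separating forward and backward moves.* Take $f_{a,i}=\tau_i^a$ and $g_{b,i}=\tau_i^b$, where $\tau_i=\eta^i$ and $0<\eta<1$. At $\mathbf B_s=\mathbf I$,

$$\dot F_{ab}=\sum_i(\dot f_{a,i}\tau_i^b+\tau_i^a\dot g_{b,i})u_i+\sum_i\tau_i^{a+b}\dot u_i+\sum_s\sum_{i\ne j}\tau_i^a\tau_j^b\dot B_{s,ij}u^s_{ij}.\tag{A7}$$

Let $\mathcal U=\operatorname{span}(u_1,\dots,u_r)$. The middle sum cancels in the following differences, so modulo $\mathcal U$,

$$\begin{aligned}\dot F_{20}-\dot F_{11}&\equiv\sum_s\sum_{i\ne j}\tau_i(\tau_i-\tau_j)\dot B_{s,ij}u^s_{ij},\\ \dot F_{02}-\dot F_{11}&\equiv\sum_s\sum_{i\ne j}\tau_j(\tau_j-\tau_i)\dot B_{s,ij}u^s_{ij}.\end{aligned}\tag{A8}$$

Substitute $C_{s,ij}=\max(\tau_i,\tau_j)^2\dot B_{s,ij}$. This maps $\mathcal B_0$ isomorphically onto a subspace $\mathcal G_\eta\subseteq\mathcal E$. Along a sequence $\eta\to0$, these subspaces converge to some $\mathcal G_0\subseteq\mathcal E$. None of these subspaces depends on $x$.

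The ratio $\tau_i(\tau_i-\tau_j)/\max(\tau_i,\tau_j)^2$ tends to 1 when $i<j$ and to 0 when $i>j$. Therefore the pair (A8), as a linear function of $C$, converges to

$$C\mapsto\big(V(C^+),\,V(C^-)\big)\pmod{\mathcal U},\tag{A9}$$

where $C^+$ and $C^-$ are the upper and lower triangular parts of $C$.

The spaces $\{C^+:C\in\mathcal G_0\}$ and $\{C^-:C\in\mathcal G_0\}$ have the two-point property and dimension at most $d+r$. By (A2), Lemma 3 applies to both. Fix $x$ satisfying both conclusions and that of Lemma 1. Then (A9) is injective on $\mathcal G_0$. By (F2), we can fix $\eta$ so that the vanishing of both expressions in (A8) modulo $\mathcal U$ forces $\dot B=0$ for $\dot B\in\mathcal B_0$.

*Step 3: The remaining components.* Suppose $\dot F=0$, $\dot{\mathbf f}_0=\mathbf 0$, and $\dot B\in\mathcal B_0$. Step 2 gives $\dot B=0$. Equation (A7) with $a=0$ and Lemma 1 give $\dot x=0$ and $\dot{\mathbf g}_b=\mathbf 0$. Equation (A7) with $b=0$ then gives $\dot{\mathbf f}_a=\mathbf 0$. This proves (iii).

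Finally, $\mathbf f_0=\mathbf g_0=\mathbf 1$ and $\mathbf W(y)=\operatorname{diag}(u_i(y))$. Thus (i) holds, and (ii) follows from the independence of the $u_i$. ∎

### A.5. The Jacobian

Let $\mathbf M_t$ be the $q^{t-1}\times r$ matrix with rows

$$\boldsymbol\pi^\top\mathbf D_1(y_1)\mathbf A\cdots\mathbf D_{t-1}(y_{t-1})\mathbf A,$$

with $\mathbf M_1=\boldsymbol\pi^\top$. It encodes the joint distribution of $Z_t$ and the earlier responses.

**Proposition 2.** *Let $\boldsymbol\pi>\mathbf 0$, and let $\mathbf A$ be stochastic, upper triangular, and nonsingular. Let $L$ be a linear space of pairs $(\dot{\boldsymbol\pi},\dot{\mathbf A})$ with $\dot{\mathbf A}\mathbf 1=\mathbf 0$ and $\dim L\le d$. There is a real $x$ at which $\mathbf M_{n-2}$ has rank $r$ and the derivative of $\Phi_n$ is injective on the directions with $(\dot{\boldsymbol\pi},\dot{\mathbf A})\in L$ and $\dot x$ arbitrary.*

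*Proof.* In this proof, number the $n$ occasions $-2,\dots,m+3$. There are three opening items, $m$ central items numbered $1,\dots,m$, and three closing items.

Consider the coordinates of $\Phi_n$ whose opening and closing patterns each consist of one 1 and two 0s. These coordinates equal $F_{ab}(y)$, with every $\mathbf B_s=\mathbf A$ and

$$\mathbf f_a^\top=\boldsymbol\pi^\top\mathbf A^a\mathbf D_{a-2}(1)\mathbf A^{2-a},\qquad\mathbf g_b=\mathbf A^b\mathbf x_{m+1+b}(1).$$

The diagonal of $\mathbf A$ is positive, so $\boldsymbol\pi^\top\mathbf A^a>\mathbf 0$. Since $\mathbf A$ is also nonsingular, the six outer items can be chosen to produce any $\mathbf f_a$ and $\mathbf g_b$. Choose these vectors and the central items by Lemma 4, taking $\mathcal A$ to be the projection of $L$ on its second component. The vectors $\mathbf f_0^\top\mathbf W(y)$ are rows of the matrix $\mathbf M_{n-2}$ in the statement, so it has rank $r$.

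Let $(\dot{\boldsymbol\pi},\dot{\mathbf A},\dot x)$ be an allowed direction with $\dot\Phi_n=0$. It induces a direction with $\dot F=0$ in which every $\dot{\mathbf B}_s$ equals $\dot{\mathbf A}$. By (i), there is a diagonal $\boldsymbol\Gamma_0$ with $\dot{\mathbf f}_0=-\boldsymbol\Gamma_0\mathbf f_0$. Define $\boldsymbol\Gamma_s$ by (A6) and subtract the direction (A5). The difference is a kernel direction of the kind in (iii), so it is zero. Hence $\dot x$ vanishes on the central items, and

$$\dot{\mathbf A}=\boldsymbol\Gamma_s\mathbf A-\mathbf A\boldsymbol\Gamma_{s+1}\quad(0\le s\le m),\qquad\dot{\mathbf g}_0=\boldsymbol\Gamma_{m+1}\mathbf g_0.\tag{A10}$$

Telescoping gives $\dot{\mathbf W}=\boldsymbol\Gamma_0\mathbf W-\mathbf W\boldsymbol\Gamma_{m+1}$.

Now use the coordinates $\mathbf f_0^\top\mathbf W(y)\mathbf 1$, whose closing pattern is $000$. Their derivatives are $-\mathbf f_0^\top\mathbf W(y)\boldsymbol\Gamma_{m+1}\mathbf 1$, so (ii) gives $\boldsymbol\Gamma_{m+1}=\mathbf 0$. Since $\dot{\mathbf A}\mathbf 1=\mathbf 0$, equation (A10) gives $\boldsymbol\Gamma_s\mathbf 1=\mathbf A\boldsymbol\Gamma_{s+1}\mathbf 1$. Every $\boldsymbol\Gamma_s$ therefore vanishes, and so do $\dot{\mathbf A}$, $\dot{\mathbf W}$, $\dot{\mathbf f}_0$, and $\dot{\mathbf g}_0$.

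For any opening pattern, let $\mathbf v^\top=\boldsymbol\pi^\top\mathbf D_{-2}\mathbf A\mathbf D_{-1}\mathbf A\mathbf D_0$ be the corresponding row vector. Then $\dot{\mathbf v}^\top\mathbf W(y)\mathbf g_0=0$ for all $y$, so $\dot{\mathbf v}=\mathbf 0$ by (ii). The pattern $000$ gives $\dot{\boldsymbol\pi}^\top\mathbf A^2=\mathbf 0$, so $\dot{\boldsymbol\pi}=\mathbf 0$. A pattern with one nonzero symbol $k$ gives

$$\boldsymbol\pi^\top\mathbf A^a\dot{\mathbf D}_{a-2}(k)\mathbf A^{2-a}=\mathbf 0,$$

so $\dot{\mathbf x}_{a-2}(k)=\mathbf 0$. Likewise, $\mathbf f_0^\top\mathbf W(y)\mathbf A^b\dot{\mathbf x}_{m+1+b}(k)=0$ for all $y$ gives $\dot{\mathbf x}_{m+1+b}(k)=\mathbf 0$. The direction is zero. ∎

We return to numbering the occasions from 1.

**Lemma 5.** *Under Assumption 1, the following hold for almost every $(\lambda,x)$.*

*(i) The Jacobian of $\Phi_n$ in $\lambda$ and the parameters of the first $n$ items has full column rank.*

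*(ii) $\mathbf A$ is nonsingular, $\boldsymbol\pi_t^\top:=\boldsymbol\pi^\top\mathbf A^{t-1}$ is positive for $t\le n$, and $\mathbf M_t$ has rank $r$ for $n-2\le t\le n+1$.*

*(iii) Each $\mathbf x_t(1)$ has distinct entries.*

*(iv) If permutation matrices satisfy $\mathbf R\mathbf A=\mathbf A\mathbf R'$, then $\mathbf R=\mathbf R'$.*

*Proof.* The points where $\lambda\mapsto(\boldsymbol\pi,\mathbf A)$ has derivative of rank $d$ are dense in $U$. Choose such points $\lambda_k$ whose images tend to $(\boldsymbol\pi^0,\mathbf A^0)$. Let $L_k$ be the image of the derivative at $\lambda_k$, and pass to a subsequence with $L_k\to L$. The identity $\mathbf A\mathbf 1=\mathbf 1$ holds on $U$ by analyticity, so $\dot{\mathbf A}\mathbf 1=\mathbf 0$ on $L$.

Apply Proposition 2 at $(\boldsymbol\pi^0,\mathbf A^0)$. By (F2), property (i) and $\operatorname{rank}\mathbf M_{n-2}=r$ hold at $(\lambda_k,x)$ for large $k$. By (F1), they hold almost everywhere.

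The determinant of $\mathbf A$ and the entries of $\boldsymbol\pi_t$ are nonzero at $(\boldsymbol\pi^0,\mathbf A^0)$, so they are nonzero analytic functions of $\lambda$. For $t\ge n-2$, the matrix $\mathbf M_t$ contains $\mathbf M_{n-2}\mathbf A^{t-n+2}$ as a submatrix. This proves (ii). Property (iii) is immediate.

For (iv), suppose $\mathbf R\mathbf A^0=\mathbf A^0\mathbf R'$. Then $A^0_{\sigma(i),\sigma'(i)}=A^0_{ii}\ne0$ for the corresponding permutations $\sigma$ and $\sigma'$. Triangularity gives $\sigma'(i)\ge\sigma(i)$ for all $i$, so $\sigma=\sigma'$. Thus, for each of the finitely many pairs $\mathbf R\ne\mathbf R'$, the analytic function $\mathbf R\mathbf A(\lambda)-\mathbf A(\lambda)\mathbf R'$ is not identically zero. ∎

### A.6. Proof of part (b)

Bars denote quantities belonging to a rival parameter. We restrict the true parameter to the full-measure set of Lemma 5. No genericity is assumed for the rival.

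*Step 1: The first $n$ items leave countably many candidates.* Put $p=d+rn(q-1)$, so $p\le q^n$ by Lemma 5(i). For each rival model, regard $\bar\Phi_n$ as a smooth map on an open subset of $\mathbb R^p$, adding unused coordinates if necessary. For a compact cube $Q$ in its domain, the area formula (Federer, 1969, Theorem 3.2.3) states that

$$\int\#\big(Q\cap\bar\Phi_n^{-1}(z)\big)\,d\mathcal H^p(z)=\int_QJ\bar\Phi_n<\infty.$$

Here $\mathcal H^p$ is Hausdorff measure and $J$ is the $p$-dimensional Jacobian. Countably many cubes cover all the rival domains. Hence the set of points $z$ with uncountably many rival preimages is $\mathcal H^p$-null.

Where $\Phi_n$ is an immersion, it is locally bi-Lipschitz, so there it pulls this set back to a Lebesgue null set. Consequently, for almost every $(\lambda,\mathbf P_1,\dots,\mathbf P_n)$, only countably many rival values $(\bar{\boldsymbol\pi},\bar{\mathbf A},\bar{\mathbf P}_1,\dots,\bar{\mathbf P}_n)$ satisfy $\bar\Phi_n=\Phi_n$. This list does not depend on $\mathbf P_{n+1}$.

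*Step 2: The next item determines a column space.* Equality of the distributions of the first $n+1$ responses requires

$$\mathbf M_{n+1}\mathbf x_{n+1}(1)=\bar{\mathbf M}_{n+1}\bar{\mathbf x}_{n+1}(1).$$

Consider a candidate for which the column space of $\bar{\mathbf M}_{n+1}$ does not contain that of $\mathbf M_{n+1}$. The equation then confines $\mathbf x_{n+1}(1)$ to a proper subspace of $\mathbb R^r$. Almost every $\mathbf x_{n+1}(1)$ avoids the countably many subspaces that arise in this way.

The set of true parameters matched by such a candidate is a countable union of projections of Borel sets. It is therefore Lebesgue measurable, and Fubini's theorem shows that it is null.

Outside this set, every rival with the same response distribution satisfies $\mathbf M_{n+1}=\bar{\mathbf M}_{n+1}\mathbf G$ for some $r\times r$ matrix $\mathbf G$. Since $\mathbf M_{n+1}$ has rank $r$, so do $\bar{\mathbf M}_{n+1}$, $\mathbf G$, and $\bar{\mathbf A}$.

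*Step 3: The changes of basis are permutations.* For every integer $t$, define the invertible matrix $\mathbf H_t=\bar{\mathbf A}^{n+1-t}\mathbf G\mathbf A^{t-n-1}$. Then

$$\bar{\mathbf A}=\mathbf H_t\mathbf A\mathbf H_{t+1}^{-1}.\tag{A11}$$

For $t\le n$, take the rows of $\mathbf M_{n+1}=\bar{\mathbf M}_{n+1}\mathbf G$ with $y_t=k$ and $y_{t+1}=\dots=y_n=0$. They give

$$\mathbf M_t\mathbf D_t(k)=\bar{\mathbf M}_t\bar{\mathbf D}_t(k)\mathbf H_t.\tag{A12}$$

Let $t\in\{n-2,n-1,n\}$. The case $k=0$ gives $\mathbf M_t=\bar{\mathbf M}_t\mathbf H_t$, so $\bar{\mathbf M}_t$ has rank $r$. The case $k=1$ then gives $\mathbf H_t\mathbf D_t(1)=\bar{\mathbf D}_t(1)\mathbf H_t$. By Lemma 5(iii), each row of $\mathbf H_t$ has at most one nonzero entry. Also $\mathbf M_t\mathbf 1=\Phi_{t-1}=\bar{\mathbf M}_t\mathbf 1$, so $\mathbf H_t\mathbf 1=\mathbf 1$. Being invertible, $\mathbf H_t$ is a permutation matrix.

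Put $\mathbf R_t=\mathbf H_{t+1}^{-1}\mathbf H_t$. Equation (A11) at $t$ and $t+1$ gives $\mathbf R_t\mathbf A=\mathbf A\mathbf R_{t+1}$ for all $t$. Both $\mathbf R_{n-2}$ and $\mathbf R_{n-1}$ are permutation matrices. By Lemma 5(iv), they equal a common matrix $\mathbf R$, which commutes with $\mathbf A$. Since $\mathbf A$ is nonsingular, the recursion gives $\mathbf R_t=\mathbf R$ for all $t$.

Thus every $\mathbf H_t=\mathbf H_1\mathbf R^{1-t}$ is a permutation matrix. After relabeling the rival, we may assume $\mathbf H_1=\mathbf I$. Then $\bar{\mathbf A}=\mathbf A\mathbf R$.

*Step 4: The remaining parameters.* For $t\le n$, the row of (A12) indexed by the all-zero word is

$$\boldsymbol\pi_t^\top\mathbf D_t(k)=\bar{\boldsymbol\pi}_t^\top\bar{\mathbf D}_t(k)\mathbf H_t.$$

The case $k=0$ gives $\bar{\boldsymbol\pi}_t=\mathbf H_t\boldsymbol\pi_t$, and in particular $\bar{\boldsymbol\pi}=\boldsymbol\pi$. Since $\boldsymbol\pi_t>\mathbf 0$, the other cases give $\bar{\mathbf x}_t(k)=\mathbf H_t\mathbf x_t(k)$.

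For $t>n$, the joint distribution of $Y_1,\dots,Y_n,Y_t$ gives

$$\mathbf M_{n+1}\mathbf A^{t-n-1}\mathbf x_t(k)=\bar{\mathbf M}_{n+1}\bar{\mathbf A}^{t-n-1}\bar{\mathbf x}_t(k),$$

and again $\bar{\mathbf x}_t(k)=\mathbf H_t\mathbf x_t(k)$. Hence $\bar{\mathbf P}_t=\mathbf P_t\mathbf H_t^\top=\mathbf P_t\mathbf R^{t-1}$ for every $t$. The relabeled rival is the drift (2). ∎

### A.7. Proof of parts (a) and (c)

If $T<T_0$, the Jacobian of $\Phi_T$ has rank at most $q^T-1<d+rT(q-1)$. Almost every parameter is an interior point at which this Jacobian has its maximal rank and $\lambda\mapsto(\boldsymbol\pi,\mathbf A)$ is locally injective. By the constant rank theorem, the fiber through such a point contains a curve of distinct parameters. This proves (a). Since each parameter has finitely many relabelings, $T^*\ge T_0$.

For (c), suppose generic identifiability fails at $T_0+11$. By (b), there is a non-null set of $\lambda$ with the following property: $\mathbf A$ is nonsingular, some permutation matrix $\mathbf R\ne\mathbf I$ commutes with $\mathbf A$, and $(\boldsymbol\pi,\mathbf A\mathbf R)$ is a relabeled member of $\mathcal M$.

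For these $\lambda$, the drift (2) has the same response distribution for every $T$. If $\mathbf P_1$ has distinct columns, only the identity relabeling fixes it. Since $\mathbf A\mathbf R\ne\mathbf A$, the drift is then not a relabeling. Hence $T^*=\infty$. ∎

## B. Proof of Theorem 2

Suppose some member has $\boldsymbol\pi>\mathbf 0$ and $\det\mathbf A\ne0$. Then Assumption 1 holds. Apply Theorem 1(b) with $\mathcal M$ as the only rival model.

The transition matrix of an equivalent parameter is triangular, and it is a relabeling of the nonsingular matrix $\mathbf A\mathbf R$. Its diagonal therefore has no zero entry, and neither does the diagonal of $\mathbf A\mathbf R$. Thus $A_{i,\sigma(i)}\ne0$ for the permutation $\sigma$ corresponding to $\mathbf R$. Triangularity gives $\sigma(i)\ge i$ for all $i$, so $\mathbf R=\mathbf I$. This proves the upper bound, and Theorem 1(a) gives the lower bound.

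Conversely, suppose no such member exists. Then $\det\mathbf A(\lambda)\prod_i\pi_i(\lambda)$ vanishes on $\Lambda$, so one of its analytic factors vanishes identically.

If $\pi_i\equiv0$, column $i$ of $\mathbf P_1$ does not affect the response distribution. If $\det\mathbf A\equiv0$ and $T\ge2$, take $\mathbf v\ne\mathbf 0$ with $\mathbf A\mathbf v=\mathbf 0$. Adding a small multiple of $\mathbf v$ to $\mathbf x_T(1)$ leaves (A1) unchanged and keeps a positive $\mathbf P_T$ valid. For $T=1$, use any $\mathbf v\neq\mathbf 0$ orthogonal to $\boldsymbol\pi$. In every case generic identifiability fails, so $T^*=\infty$. ∎

## C. Proof of Corollary 1

The model $\mathcal M_E$ contains the uniform initial distribution with $\mathbf A=\mathbf I$, so Assumption 1 holds. Apply Theorem 1(b) with the rival models $\mathcal M_{E'}$, $|E'|\le|E|$.

For almost every parameter, the entries $A_{ij}$ with $(i,j)\in E$ are positive and distinct. A permutation commuting with $\mathbf A$ must then fix both endpoints of every edge, so it can move only isolated states. If it moves any, $\mathbf A\mathbf R$ has more than $|E|$ nonzero off-diagonal entries, and no relabeling of it belongs to a rival model. Hence $\mathbf R=\mathbf I$. The lower bound is Theorem 1(a).

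In the stationary model, $\boldsymbol\pi$ is an analytic function of the edge probabilities on an open convex polytope. The matrices $(1-\varepsilon)\mathbf I+\varepsilon\mathbf A$ share the positive stationary distribution of $\mathbf A$ and tend to $\mathbf I$, so Assumption 1 holds. There are no isolated states, so again $\mathbf R=\mathbf I$. ∎

## D. Proof of Proposition 1

Here $d=r^2-1$. For $q\ge3r$ we have $q^2-1\ge r^2-1+2r(q-1)$, so $T_0=2$.

Let $T=4$, let $\mathbf R$ be the matrix of a transposition, and let $\mathbf A$ be nonsingular. Set $\bar{\mathbf A}=\mathbf A\mathbf R$, $\bar{\mathbf P}_2=\mathbf P_2$, and $\bar{\mathbf P}_3=\mathbf P_3\mathbf R$. Define the remaining parameters by

$$\bar{\mathbf P}_1\operatorname{diag}(\bar{\boldsymbol\pi})=\mathbf P_1\operatorname{diag}(\boldsymbol\pi)\mathbf A\mathbf R\mathbf A^{-1},\qquad\bar{\mathbf P}_4^\top=(\mathbf R\mathbf A\mathbf R)^{-1}\mathbf A\mathbf P_4^\top,$$

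where $\bar{\boldsymbol\pi}$ is the vector of column sums of the first right-hand side. The rows of $\mathbf A\mathbf R\mathbf A^{-1}$ and $(\mathbf R\mathbf A\mathbf R)^{-1}\mathbf A$ sum to one, so the normalizations hold. Using $\mathbf R^2=\mathbf I$, we obtain

$$\bar{\boldsymbol\pi}^\top\bar{\mathbf D}_1\bar{\mathbf A}=\boldsymbol\pi^\top\mathbf D_1\mathbf A,\qquad\bar{\mathbf D}_2\bar{\mathbf A}\bar{\mathbf D}_3=\mathbf D_2\mathbf A\mathbf D_3\mathbf R,\qquad\mathbf R\bar{\mathbf A}\bar{\mathbf D}_4\mathbf 1=\mathbf A\mathbf D_4\mathbf 1$$

for all response symbols. Substituting into (A1) gives $\bar\Phi_4=\Phi_4$.

If $\boldsymbol\pi$ and the $\mathbf P_t$ are positive and $\mathbf A=\mathbf I$, then $\bar{\boldsymbol\pi}$ and the $\bar{\mathbf P}_t$ are positive, and $\operatorname{tr}\bar{\mathbf A}\ne\operatorname{tr}\mathbf A$. These properties persist on a neighborhood of positive measure in the parameter space. On that neighborhood the barred parameter is valid, and it is not a relabeling because relabeling preserves the trace.

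Generic identifiability therefore fails for $T=4$. Discarding the last responses shows that it also fails for $T<4$. Hence $T^*\ge5$. ∎
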